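\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\lt{\mathtt{left}}
\def\rt{\mathtt{right}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Probabilistic Automata For Symmetric Functions Can Need $2^{\Omega(n)}$
Divide-and-Conquer States, Even With Shared Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pritchard showed that a deterministic automaton computing a symmetric function
can be run by divide-and-conquer without additional states. An $n$-state
probabilistic automaton that computes a symmetric Boolean function with fixed
error $\eps<1/2$ can be determinized first, which gives $2^{O(n)}$ states. We
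prove that this is optimal for every $\eps>1/3$, even if the divide-and-conquer
process may err and has unlimited shared randomness. The hard functions are
total, use $O(n^2)$ letters, and come from a probabilistic argument. Their
minimal deterministic automata have at most $n^2$ strongly connected
components. Among functions with that property, $1/3$ is a threshold: for fixed
$0<\eps<1/3$ the worst case drops to $2^{n^{1/2+o(1)}}$ states. We also give an
explicit total symmetric function of $m$-letter streams that has a randomized
streaming algorithm with $O(\log m)$ bits of memory, but needs intermediate
results of $\Omega(m/\log^2 m)$ bits under divide-and-conquer with shared
coins.
\end{abstract}

\section{Introduction}
A finite-state automaton (FSA) consumes its input from left to right. A
\emph{divide-and-conquer automaton} (DCA) instead summarizes pieces of the
input separately and merges the summaries two at a time. Pritchard \cite{P}
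proved that when the function being computed is \emph{symmetric}, meaning
invariant under permutations of the input, an $n$-state FSA can be replaced by
an $n$-state DCA. Without symmetry, $n^n$ states may be needed. Feldman et
al.\ \cite{FM} independently proved a counterpart of the positive result for
streaming algorithms.

Most streaming algorithms are randomized, so one would like the same conversion
for a \emph{probabilistic} finite automaton (PFA). A crude one is available.
Rabin \cite{R} showed that an $n$-state PFA with bounded error has an equivalent
FSA with $2^{O(n)}$ states, and Pritchard's theorem applies to that FSA. Rabin's
exponential bound is attained for deterministic automata \cite{F}. However, this
route discards all randomness, and it is natural to expect a randomized DCA to
do much better.

Two earlier results limit that hope. Feldman et al.\ \cite{FM} gave a total
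symmetric function on streams of length $m$ for which divide-and-conquer with
\emph{private} coins needs $\Omega(\sqrt m)$ bits. Their function is easy with
\emph{shared} coins. Indeed, they extend their positive result to shared coins,
under the hypothesis that every outcome of the coins gives a symmetric
algorithm. Their other counterexamples are promise problems and relations. In
two-party communication, Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS}
(see also \cite[\S1.2]{JK}) gave a total function on $m$-bit inputs with
randomized one-way cost $O(\log m)$ in both directions and simultaneous cost
$\Omega(\sqrt m)$, building on the addressing function of \cite{BGKL}. In both
examples a PFA needs $\Omega(m)$ states, by Rabin's bound. Thus, in terms of the
number $n$ of PFA states, neither lower bound exceeds $2^{O(\sqrt n)}$.

Our main result (Theorem \ref{thm:lower}) is that the crude conversion is
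optimal, up to the constant in the exponent, whenever the PFA is allowed an
error greater than $1/3$. This holds for total functions and against shared
coins. The number $1/3$ is not an artifact of the proof. For smaller error we
give a conversion with $\kappa\cdot2^{O(\sqrt n\log^2n)}$ states, where $\kappa$
is the number of strongly connected components of the minimal FSA (Theorem
\ref{thm:upper}), and our examples show that $\sqrt n$ is the right power of
$n$. Repetition does not remove the threshold, because running several copies of
a PFA raises its number of states to a power. For streaming algorithms,
Proposition \ref{prop:stream} shows that the hypothesis of Feldman et al.\ on
the coins cannot be dropped, even for total functions. Without it, a
divide-and-conquer process may have to store almost as many bits as the whole
input.

Several ingredients are borrowed. Guarding an addressing problem by an equality
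test follows \cite{BJKS}. A sequential algorithm can answer an addressing query
from whichever part of the input arrives last, an idea used in \cite{FM} and by
Kallaugher and Price \cite{KP}. Lemma \ref{lem:linear} is a form of the
linearization argument of Hosseini, Lovett and Yaroslavtsev \cite{HLY}, and Lemma
\ref{lem:mix} adapts the use of terminal components by Li, Nguyen and Woodruff
\cite{LNW}. We prove everything we need from these works.

\section{Preliminaries}
Throughout, $\Sigma$ is a finite alphabet and $\nu:\Sigma^*\to\{0,1\}$ is a
total function. It is \emph{symmetric} if permuting the letters of a word never
changes its value.

\begin{defn}[PFA]
A \emph{PFA} consists of a finite state set $Q$, an initial distribution $\pi$
on $Q$, a stochastic matrix $P_\sigma$ for each $\sigma\in\Sigma$, and a map
$\beta:Q\to\{0,1\}$. On input $w=w_1\dotsb w_k$ it outputs $\beta(\omega)$,
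where $\omega$ has distribution $\pi P_{w_1}\dotsb P_{w_k}$. It \emph{computes
$\nu$ with error $\eps$} if, for every $w$, the output differs from $\nu(w)$
with probability at most $\eps$.
\end{defn}

We say that the PFA \emph{accepts} when it outputs $1$. Symmetry will be
required of $\nu$, and not of the exact acceptance probabilities.

A \emph{combiner} consists of a finite state set $Q'$ and maps
$\alpha:\Sigma\to Q'$, $c:Q'\times Q'\to Q'$ and $\beta':Q'\to\{0,1\}$. Given a
nonempty word and a binary bracketing of it, the combiner applies $\alpha$ at
the leaves, $c$ at the internal nodes, and $\beta'$ to the state of the root. A
DCA in the sense of \cite{P} is a combiner whose output does not depend on the
bracketing.

\begin{defn}[Shared-coin DCA]
A \emph{shared-coin DCA with $S$ states} is a probability distribution over
combiners with at most $S$ states. It \emph{computes $\nu$ with error $\delta$}
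if, for every nonempty $w$ and every bracketing of $w$, the output differs from
$\nu(w)$ with probability at most $\delta$.
\end{defn}

The coins are not counted in $S$. Our lower bounds use a single word length and
a single bracketing, and they remain valid if every node of the bracketing has
its own rule and its own private coins as well. Our upper bound produces a
distribution over symmetric DCAs.

\begin{defn}[Components]
Let $\nu$ be symmetric. Write $u\equiv v$ if $\nu(uz)=\nu(vz)$ for all words
$z$. Under concatenation the classes form a commutative monoid $M$, on which
$\nu$ is well defined. Two elements of $M$ lie in the same \emph{component} if
each is a multiple of the other. The number of components is denoted
$\kappa(\nu)$.
\end{defn}

The elements of $M$ are the states of the minimal FSA for $\nu$, and the
components are the strongly connected components of that FSA. The crude
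conversion is the following combination of \cite{R} and \cite{P}.

\begin{thm}\label{thm:crude}
If an $n$-state PFA computes a symmetric $\nu$ with error $\eps<1/2$, then $\nu$
has a DCA with $|M|\le(1+\frac1{1-2\eps})^n$ states.
\end{thm}
\begin{proof}
Inequivalent words lead to state distributions at $\ell_1$-distance at least
$2(1-2\eps)$. So $|M|$ disjoint open $\ell_1$-balls of radius $1-2\eps$ fit
inside a ball of radius $2-2\eps$ in $\mathbb R^n$, and comparing volumes gives
the bound. The DCA has state set $M$ and combines by multiplication.
\end{proof}

Here are our two theorems. Implied constants may depend on $\eps$ and $\delta$.

\begin{thm}\label{thm:lower}
Fix $\eps,\delta\in(0,1/2)$. For every sufficiently large $n$ there is a
symmetric $\nu$ on $O(n^2)$ letters, with $\kappa(\nu)\le n^2$, that is computed
with error $\eps$ by a PFA with at most $n$ states, and such that every
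shared-coin DCA computing $\nu$ with error $\delta$ has
\begin{enumerate}
\item[(a)] $2^{\Omega(n)}$ states, if $\eps>1/3$;
\item[(b)] $2^{\Omega(\sqrt n)}$ states, if $\eps\le1/3$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:upper}
Fix $\eps\in(0,1/3)$ and $\delta\in(0,1/2)$. If a PFA with $n\ge2$ states
computes a symmetric $\nu$ with error $\eps$, then a shared-coin DCA with
$\kappa(\nu)\cdot2^{O(\sqrt n\log^2n)}$ states computes $\nu$ with error
$\delta$.
\end{thm}

Thus the worst case over all symmetric functions is $2^{\Theta(n)}$ for
$1/3<\eps<1/2$. Over functions with at most $n^2$ components it is still
$2^{\Theta(n)}$ in that range, but it is $2^{n^{1/2+o(1)}}$ for $0<\eps<1/3$.

We will use the standard \emph{indexing bound}, a consequence of Fano's
inequality and the subadditivity of entropy. Let $b$ be uniform in $\{0,1\}^s$,
and let $Z$ be a random variable taking at most $T$ values. If, for a uniform
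index $i$, the bit $b_i$ can be guessed from $(Z,i)$ with error at most
$e<1/2$, then
\begin{equation}\label{eq:index}
\log_2T\ge(1-\mathsf H_2(e))\,s,
\end{equation}
where $\mathsf H_2$ is the binary entropy function.

Section \ref{sec:sum} contains the lemma behind the lower bound. Theorems
\ref{thm:lower} and \ref{thm:upper} are proved in Sections \ref{sec:lower} and
\ref{sec:upper}, and Section \ref{sec:ext} lists what remains open.

\section{What Short Summaries Know About A Sum}\label{sec:sum}
The summaries kept by a DCA can be arbitrary functions of their pieces of the
input. Suppose, however, that a vector is split into many random summands and
that each summand is summarized separately. Then the summaries reveal
essentially only a few linear forms in the vector.

\begin{lemma}[Linearity Lemma; cf.\ \cite{HLY}]\label{lem:linear}
Let $x_1,\dots,x_k$ be independent and uniform in $\F_2^N$, and let $x$ be their
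sum. Let $s=(m_1(x_1),\dots,m_k(x_k))$, where each map $m_j$ takes at most $S$
values. Call a value of $s$ \emph{rare} if its probability is below $(2S)^{-k}$.
Then $s$ is rare with probability at most $2^{-k}$. For every value that is not
rare there is a subspace $U_s\subseteq\F_2^N$, of dimension at most $8\ln(2S)$,
such that
$$\bigl|\E[(-1)^{\ip\gamma x}\mid s]\bigr|<2^{-k}\qquad\text{for all }\gamma\notin U_s.$$
\end{lemma}

The point is that the dimension does not grow with $k$. We may therefore make
$k$ large enough that all the coefficients outside $U_s$ together are
negligible, and this will reduce the lower bound to linear algebra. The proof
includes the entropy argument of \cite{IMR} for Chang's inequality.

\begin{proof}[Proof of Lemma \ref{lem:linear}]
There are at most $S^k$ values of $s$, which gives the first assertion. Fix a
value that is not rare. Conditioned on it, the $x_j$ are independent and uniform
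on sets of densities $d_j$, where $\prod_jd_j\ge(2S)^{-k}$. Put
$b_j(\gamma)=\E[(-1)^{\ip\gamma{x_j}}\mid s]$, so that the expectation in the
lemma equals $\prod_jb_j(\gamma)$. Let $U_s$ be spanned by those $\gamma$ for
which this product has absolute value at least $2^{-k}$, and choose a basis
$\gamma_1,\dots,\gamma_r$ among them. By the inequality of arithmetic and
geometric means, $\sum_jb_j(\gamma_i)^2\ge k/4$ for each $i$.

Fix $j$. Given $s$, the bits $\ip{\gamma_1}{x_j},\dots,\ip{\gamma_r}{x_j}$ take
each joint value with probability at most $2^{-r}/d_j$. So their joint entropy,
in nats, is at least $r\ln2-\ln(1/d_j)$. The $i$th bit has entropy at most
$\ln2-b_j(\gamma_i)^2/2$. Subadditivity gives
$\sum_ib_j(\gamma_i)^2\le2\ln(1/d_j)$. Summing over $j$ yields
$rk/4\le2k\ln(2S)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Let $N\ge2$ and $[N]=\{1,\dots,N\}$. We need an array of linear forms that cannot
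be assembled from a few forms per row and a few forms per column.

\begin{claim}\label{cl:generic}
There are vectors $a_{pq}\in\F_2^N$, for $p,q\in[N]$, with the following
property. For every integer $R\ge1$ and all subspaces
$U_1,\dots,U_N,W_1,\dots,W_N$ of dimension at most $R$, at most $8RN$ pairs
$(p,q)$ satisfy $a_{pq}\in U_p+W_q$.
\end{claim}
\begin{proof}
Choose the vectors independently and uniformly. Only $R<N/8$ needs attention.
There are at most $2^{2RN^2}$ choices of the subspaces and at most $2^{N^2}$ sets
of $8RN$ pairs. For fixed choices, the pairs satisfy the condition
independently, each with probability at most $2^{2R-N}\le2^{-N/2}$. So the
property fails for $R$ with probability at most
$2^{2RN^2+N^2-4RN^2}\le2^{-RN^2}$. The sum over $R\ge1$ is less than $1$.
\end{proof}

\subsection{The Construction}
The alphabet is $\{\lt,\rt\}\times[N]\times\{0,\dots,N\}$. The three entries of a
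letter are its \emph{side}, \emph{label} and \emph{index}. Let $e_1,\dots,e_N$ be
the standard basis of $\F_2^N$ and let $e_0=0$. For a word $w$, let $x(w)$ be the
sum of $e_i$ over the indices $i$ of its left letters, with multiplicity. Define
$y(w)$ in the same way from the right letters.

Call $w$ \emph{consistent} if both sides occur, all left letters have one label
$p$, all right letters have one label $q$, and $x(w)=y(w)$. Define
$$\nu_N(w):=\begin{cases}\ip{a_{pq}}{x(w)}&\text{if $w$ is consistent,}\\
0&\text{otherwise.}\end{cases}$$
This function is total and symmetric. Record for each side whether it has no
label, several labels, or one label, and in the last case which one. Of two
words with the same records, either can be extended to match the vectors $x,y$
of the other without changing the records. They therefore lie in the same
component, and $\kappa(\nu_N)\le(N+2)^2$.

\begin{claim}\label{cl:pfa}
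For fixed $\eps>0$, a PFA with $O(N^2)$ states computes $\nu_N$ with error
$\eps$. For fixed $\eps>1/3$, $O(N)$ states suffice.
\end{claim}
\begin{proof}
Fix $\eta\in(0,1)$ and put $t=\lceil\log_2(2/\eta)\rceil$. There is a list of
$\lceil2N/\eta^2\rceil$ linear maps $\F_2^N\to\F_2^t$ such that each nonzero
vector is sent to $0$ by at most an $\eta$ fraction of them. Indeed, by
Hoeffding's inequality a random list fails on a given vector with probability at
most $e^{-N}<2^{-N}$. We build two automata.

The \emph{tester} starts by choosing a map $h$ from the list. It maintains
$h(x+y)$ for the prefix read so far. For each side it also stores $h(e_p)$, where
$p$ is the first label seen on that side, and it rejects if a later label on that
side has a different hash. Otherwise it accepts exactly when both sides have
occurred and $h(x+y)=0$ at the end. It has $O_\eta(N)$ states. It always accepts a
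consistent word, and it accepts any other word with probability at most $\eta$.

The \emph{reader} is deterministic. It stores the side and label of the first
letter, and one output bit that is initially $0$. If the first letter is a left
letter with label $p$, the reader ignores all left letters and adds
$\ip{a_{pq}}{e_i}$ to its bit on each letter $(\rt,q,i)$. If the first letter is a
right letter, the roles of the sides are exchanged. The reader has $4N+1$ states.
On a consistent word it outputs $\ip{a_{pq}}{y(w)}$ or $\ip{a_{pq}}{x(w)}$, and
both equal $\nu_N(w)$.

Running both automata, and accepting when both do, takes $O(N^2)$ states and has
error at most $\eta$. For the second assertion, run just one of them. Choose each
with probability $1/(3+\eta)$, and reject outright with the remaining
probability. This takes $O(N)$ states. If $\nu_N(w)=1$, the acceptance
probability is $2/(3+\eta)$. If $\nu_N(w)=0$, it is at most $1/(3+\eta)$ when $w$
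is consistent and at most $(1+\eta)/(3+\eta)$ otherwise. So the error is at most
$(1+\eta)/(3+\eta)$, which tends to $1/3$ as $\eta\to0$.
\end{proof}

\subsection{The Lower Bound}
\begin{claim}\label{cl:lower}
If a shared-coin DCA with $S$ states computes $\nu_N$ with error $\delta$, then
$64\ln(2S)\ge(1-2\delta)N-3$.
\end{claim}
\begin{proof}
Put $k=2N$. Choose $p,q\in[N]$ and $x\in\F_2^N$ independently and uniformly. Given
these, choose $(x_1,\dots,x_k)$ and $(y_1,\dots,y_k)$ independently and uniformly
among the tuples with sum $x$. Each of the two tuples, taken alone, is uniform.
Encode each $x_j$ by a block of exactly $N$ left letters with label $p$, using
index $0$ as padding. Encode each $y_j$ likewise by right letters with label $q$.
The concatenation $w$ of the $2k$ blocks is consistent, and
$\nu_N(w)=\ip{a_{pq}}x$.

Fix a bracketing in which every block is a subtree. By averaging, fix the coins
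so that the error on this distribution is at most $\delta$. Let $s$ and $t$ be the
tuples of states of the left and right blocks. The output $o$ is a function of
$(s,t)$.

For each $p$, Lemma \ref{lem:linear} supplies subspaces $U_{p,s}$, and for each
$q$ it supplies subspaces $W_{q,t}$. For rare values we take the zero subspace.
All dimensions are at most $R=\lfloor8\ln(2S)\rfloor$. Call $(p,q,s,t)$
\emph{bad} if $s$ is rare for $p$, or $t$ is rare for $q$, or
$a_{pq}\in U_{p,s}+W_{q,t}$. Once all the $x_j$ and $y_j$ are fixed, $U_{p,s}$
depends only on $p$ and $W_{q,t}$ depends only on $q$, while $(p,q)$ is still
uniform. Hence Claim \ref{cl:generic} gives
\begin{equation}\label{eq:bad}
\Pr[\text{bad}]\le 8R/N+2\cdot2^{-k}.
\end{equation}

Now fix a quadruple that is not bad. Let $\varphi$ and $\psi$ be the densities of
$x$, relative to the uniform distribution, conditioned on $(p,s)$ and on $(q,t)$
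respectively. Since $s$ and $t$ are independent given $(p,q,x)$,
$$\Pr[s,t,x\mid p,q]=2^{-N}\Pr[s\mid p]\,\Pr[t\mid q]\,\varphi(x)\psi(x).$$
So the contribution of this quadruple to $\E[(-1)^{o+\nu_N(w)}]$ has absolute
value $N^{-2}\Pr[s\mid p]\Pr[t\mid q]$ times
$$\Bigl|2^{-N}\sum_x\varphi(x)\psi(x)(-1)^{\ip{a_{pq}}x}\Bigr|
=\Bigl|\sum_\gamma\hat\varphi(\gamma)\,\hat\psi(\gamma+a_{pq})\Bigr|.$$
Here $\hat\varphi(\gamma)=\E[(-1)^{\ip\gamma x}\mid p,s]$, and similarly for
$\hat\psi$. For every $\gamma$, either $\gamma\notin U_{p,s}$ or
$\gamma+a_{pq}\notin W_{q,t}$. Thus each term has absolute value at most $2^{-k}$,
and the sum is at most $2^{N-k}=2^{-N}$. The weights
$N^{-2}\Pr[s\mid p]\Pr[t\mid q]$ total at most $1$, so \eqref{eq:bad} yields
$$1-2\delta\le\E[(-1)^{o+\nu_N(w)}]\le\frac{8R}N+3\cdot2^{-N}
\le\frac{64\ln(2S)+3}N.$$
This is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
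Take $\nu=\nu_N$. By Claim \ref{cl:pfa}, a PFA with at most $n$ states exists for
some $N=\Theta(n)$ with $N\le n/4$ if $\eps>1/3$, and for some
$N=\Theta(\sqrt n)$ otherwise. There are $2N(N+1)$ letters, and there are at most
$(N+2)^2\le n^2$ components. Claim \ref{cl:lower} gives $S=2^{\Omega(N)}$.
\end{proof}

The vectors $a_{pq}$ are not explicit. If memory is measured in bits, as it is
for streaming algorithms, then using more than two sides gives an explicit
separation. It is close to the largest possible, since $O(m\log m)$ bits suffice
to store the whole input.

\begin{prop}\label{prop:stream}
Fix $\eps,\delta\in(0,1/2)$, and let $m=k2^k$ with $k\ge2$. There is an explicit
total symmetric function on $O(m)$ letters that a one-pass algorithm computes with
one-sided error $\eps$ using $O(\log m)$ bits of memory, including its random
bits. Every shared-coin DCA computing it with error $\delta$ on words of length
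$m$ has $\log S=\Omega(m/\log^2m)$.
\end{prop}
\begin{proof}
A letter has a side $j\in[k]$, a label in $\{0,1\}$, and an index that is either
an element of $\{0,1\}^k$ or a padding symbol. Let $x^j\in\F_2^{\{0,1\}^k}$ record
the parity of the number of occurrences of each index on side $j$. Call a word
consistent if every side $j$ occurs with exactly one label $p_j$, and
$x^1=\dotsb=x^k$. The function is $x^1[p_1\dotsb p_k]$ on consistent words and $0$
on all others.

The algorithm stores the labels and checks them exactly, in $O(k)$ bits. It views
$(x^1+x^2,\dots,x^{k-1}+x^k)$ as the coefficient list of a polynomial of degree
less than $m$. It maintains the value of this polynomial at a random point of a
field of characteristic $2$ and size between $m/\eps$ and $2m/\eps$. Each letter
changes at most two coefficients. When the last side to appear, say $j$, shows its
first letter, the address $p_1\dotsb p_k$ becomes known. From that letter on, the
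algorithm computes $x^j[p_1\dotsb p_k]$. It accepts if the label checks pass, the
polynomial evaluates to $0$, and this bit is $1$.

For the lower bound, choose $x$ and $p_1,\dots,p_k$ uniformly. Let the $j$th of
$k$ blocks encode $x$ by $2^k$ letters with side $j$ and label $p_j$. Make each
block a subtree, and fix the coins by averaging. For a given $x$ there are just
$2k$ block states to consider, one per side and label. Together they determine the
output at every address. By \eqref{eq:index},
$2k\log_2S\ge(1-\mathsf H_2(\delta))2^k$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
Fix the PFA, with state set $Q$ of size $n$ and error $\eps<1/3$. Our DCA will be a
random quotient of the finite monoid $M$. On each component we write the behaviour
of the PFA as a weighted average of simple functions. Those of small weight can be
sampled using the shared coins. Those of large weight cannot all be tracked, and
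the main task is to find a mergeable substitute for them.

\subsection{Components And Groups}
If $x,x'\in M$ lie in the same component, then so do $xz$ and $x'z$. For a
component $X$, let $\Sigma_X$ be the set of letters $\sigma$ with
$X\sigma\subseteq X$. It is enough that $x\sigma\in X$ for one $x\in X$. If $x$
and $xu$ both lie in $X$, then every letter $\sigma$ of the word $u$ is in
$\Sigma_X$, because $xu$ is a multiple of $x\sigma$. Each $\sigma\in\Sigma_X$
permutes $X$, because an identity $x\sigma u=x$ persists for all multiples of $x$.
Thus the words over $\Sigma_X$ induce an abelian group $G_X$ of permutations of
$X$, which is transitive and hence regular. We write $G_X$ additively and denote
its action by $x+g$. The element induced by a word is the \emph{value} of that
word.

Say that $Y$ is \emph{below} $X$ if the elements of $Y$ are multiples of those of
$X$, allowing $Y=X$. Then $\Sigma_X\subseteq\Sigma_Y$, and words with equal values
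in $G_X$ have equal values in $G_Y$. This defines homomorphisms
$\phi_{XY}:G_X\to G_Y$ satisfying $\phi_{YZ}\circ\phi_{XY}=\phi_{XZ}$ and
\begin{equation}\label{eq:affine}
(x+g)z=xz+\phi_{XY}(g)\qquad\text{whenever }x\in X,\ xz\in Y.
\end{equation}
Given a family $B$ of subgroups $B_X\le G_X$, one for each component, put
$$B^*_X:=\bigcap_{Y\text{ below }X}\phi_{XY}^{-1}(B_Y).$$
Then $B^*_X\subseteq B_X$ and $\phi_{XY}(B^*_X)\subseteq B^*_Y$. By
\eqref{eq:affine}, identifying $x$ with $x+g$, for all $x\in X$ and $g\in B^*_X$,
is a congruence on $M$. The quotient, denoted $M/B$, is a commutative monoid with
$\sum_X[G_X:B_X^*]$ elements. The image of $x\in X$ in $M/B$ determines $X$ and
the orbit $x+B_X$.

An \emph{$X$-walk} is a possibly empty walk in the PFA along transitions of
positive probability labelled by letters of $\Sigma_X$. Its value is that of its
label. An \emph{$X$-class} is a nonempty set $C\subseteq Q$ that is strongly
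connected by $X$-walks and that no $X$-walk leaves. For $\omega\in C$, the values
of the closed $X$-walks at $\omega$ form a subgroup $K_C\le G_X$; we regard $X$ as
part of the data of $C$. The subgroup does not depend on $\omega$, since a closed
walk at one state of $C$ can be inserted into a closed walk at any other. Two
$X$-walks from $\omega$ with the same endpoint have values congruent modulo $K_C$,
as one sees by appending the same return walk to both.

\begin{claim}\label{cl:onestate}
For $\omega\in Q$, let $B^\omega_X=K_C$ if $\omega$ lies in an $X$-class $C$, and
let $B^\omega_X=G_X$ otherwise. Then $(B^\omega)^*_X$ has index at most $n$ in
$G_X$. In particular, every $K_C$ has index at most $n$.
\end{claim}
\begin{proof}
For each $g\in G_X$ choose an $X$-walk from $\omega$ with value $g$. One exists
because the matrices $P_\sigma$ are stochastic. Suppose that the walks for $g$ and
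$g'$ have the same endpoint. For every $Y$ below $X$ they are also $Y$-walks, so
$\phi_{XY}(g-g')\in B^\omega_Y$. Hence $g-g'\in(B^\omega)^*_X$. There are only $n$
endpoints.
\end{proof}

\begin{lemma}[Mixture Lemma]\label{lem:mix}
For each component $X$ there are weights $\lambda_C\ge0$ with sum $1$, indexed by
the $X$-classes, and $K_C$-invariant functions $F_C:X\to[0,1]$, such that
$F:=\sum_C\lambda_CF_C$ satisfies $|F(x)-\nu(x)|\le\eps$ for all $x\in X$.
\end{lemma}
\begin{proof}
Consider a Markov chain on $Q\times G_X$. With probability $1/2$ it stays put.
Otherwise it feeds a uniform letter of $\Sigma_X$ to the PFA and adds the value of
that letter to the second coordinate. (If $\Sigma_X$ is empty, it always stays
put.) The chain is finite and lazy, so its distribution converges from every
start, and its second coordinate tends to the uniform distribution. Start it at
$(\omega,0)$, and let $F_\omega(g)$ be the limiting probability that the PFA is in
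an accepting state, conditioned on the second coordinate being $g$.

Suppose $\omega\in C$. From every pair reachable from $(\omega,0)$ one can return
to $\{\omega\}\times K_C$, and from there to $(\omega,0)$. So the reachable pairs
form a closed communicating class, which contains $\{\omega\}\times K_C$.
Translation by an element of $K_C$ commutes with the transitions. It therefore
preserves this class and its unique stationary distribution, so $F_\omega$ is
$K_C$-invariant.

Fix a word representing some $x_0\in X$, and let $x\in X$. Feed the PFA that word,
followed by the letters drawn in $T$ steps of the chain. Let $y\in X$ be the
element represented so far. Follow this by the letters drawn in $T'$ further
steps, conditioned on their value being the unique $g=x-y$ with $y+g=x$. Every
resulting word represents $x$, so the acceptance probability is within $\eps$ of
$\nu(x)$.

Let $T'\to\infty$ and then $T\to\infty$. The acceptance probability tends to
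$\sum_{\omega,y}\mu(\omega,y)F_\omega(x-y)$, where $\mu$ is the limiting joint
distribution of the PFA state and $y$ after the first stage. This distribution
does not depend on $x$, and it is supported on states in $X$-classes. Put
$\lambda_C=\mu(C\times X)$ and group the terms by the class of $\omega$, taking
$F_C=0$ when $\lambda_C=0$.
\end{proof}

\subsection{A Substitute For The Heavy Classes}
Call an $X$-class \emph{heavy} if $\lambda_C\ge n^{-1/2}$, and \emph{light}
otherwise. The next proof uses a potential function in the manner of correlation
rounding \cite{RT}.

\begin{claim}\label{cl:regular}
For each $X$ there is a subgroup $J_X\le G_X$ of index at most
$n^{\sqrt n+45\log_2n}$, contained in $K_C$ for every heavy $C$, such that on each
$J_X$-orbit in $X$ the function $\nu$ takes one value on at least $9/10$ of the
points.
\end{claim}
\begin{proof}
Start with $J$ equal to the intersection of the groups $K_C$ over the at most
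$\sqrt n$ heavy classes. Say that $C$ \emph{depends on} $C'$ if $J\cap K_{C'}$ has
a smaller image in $G_X/K_C$ than $J$ has. While there is a $C'$ such that the
classes depending on it have total weight greater than $1/45$, replace $J$ by
$J\cap K_{C'}$. The potential
$$\sum_C\lambda_C\log_2|\text{image of $J$ in }G_X/K_C|$$
lies between $0$ and $\log_2n$. Each replacement lowers it by more than $1/45$,
since a proper subgroup has at most half the size. So there are at most
$45\log_2n$ replacements, and the final group $J_X$ has the stated index.

Fix $x\in X$ and let $g$ be uniform in $J_X$. If $C$ does not depend on $C'$, then
$g\bmod K_C$ and $g\bmod K_{C'}$ are independent, and hence so are $F_C(x+g)$ and
$F_{C'}(x+g)$. Every other covariance is at most $1/4$. Therefore
$\operatorname{Var}F(x+g)\le1/180$. On the other hand, $F\le1/3$ where $\nu=0$ and
$F\ge2/3$ where $\nu=1$. If the minority value of $\nu$ has frequency
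$\theta\le1/2$ on the orbit, the variance is at least
$\theta(1-\theta)/9\ge\theta/18$. Thus $\theta\le1/10$.
\end{proof}

For $x\in X$, let $\tilde\nu(x)$ be the majority value of $\nu$ on $x+J_X$. Let
$R_X$ be the group of all $g\in G_X$ such that $\tilde\nu(x+g)=\tilde\nu(x)$ for
every $x\in X$. It contains $J_X$. To track $\tilde\nu$ through later merges, a DCA
must work modulo $R^*_X$, which involves all the components below $X$. Fortunately
only a few of them matter.

\begin{claim}\label{cl:few}
The index of $R^*_X$ in $G_X$ is $2^{O(\sqrt n\log^2n)}$.
\end{claim}
\begin{proof}
Choose a minimal collection $Y_1,\dots,Y_s$ of components below $X$ with
$R^*_X=\bigcap_i\phi_i^{-1}(R_{Y_i})$, where $\phi_i=\phi_{XY_i}$. By Claim
\ref{cl:regular} it suffices to prove $s=O(\log n)$.

By minimality, for each $i$ there is $g_i\in G_X$ such that
$\phi_j(g_i)\in R_{Y_j}$ for all $j\ne i$, but $\phi_i(g_i)\notin R_{Y_i}$. Choose
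$y_i\in Y_i$ with $\tilde\nu(y_i+\phi_i(g_i))\ne\tilde\nu(y_i)$. Fix $x_0\in X$ and
write $y_i=x_0z_i$. For $b\in\{0,1\}^s$ put $x_b=x_0+\sum_jb_jg_j$. By
\eqref{eq:affine},
$$\tilde\nu(x_bz_i)=\tilde\nu\bigl(y_i+b_i\phi_i(g_i)\bigr),$$
and this value determines $b_i$.

Let $Z$ be the state of the PFA after a word representing $x_b$. To guess $b_i$
from $Z$, continue with a word representing $z_i$, and then with a word over
$\Sigma_{Y_i}$ whose value is uniform in $J_{Y_i}$. The output equals
$\tilde\nu(x_bz_i)$ except with probability at most $1/10+1/3<1/2$. Since $Z$ takes
at most $n$ values, \eqref{eq:index} gives $s=O(\log n)$.
\end{proof}

\subsection{The Construction}
Put $\gamma=1-3\eps>0$. For $x\in X$ write $F(x)=H(x)+L(x)$, where $H$ collects the
terms of the heavy classes and $L$ those of the light classes. Let $h$ be the total
weight of the heavy $X$-classes, so that $0\le H\le h$ and $0\le L\le1-h$. The
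following claim is where the threshold $1/3$ appears.

\begin{claim}\label{cl:decode}
Let $x\in X$ and $|\hat L-L(x)|<\gamma/2$. The following rule outputs $\nu(x)$. If
$\hat L>\eps+\gamma/2$, output $1$. Otherwise, if $\hat L<1-\eps-h-\gamma/2$,
output $0$. Otherwise output $\tilde\nu(x)$.
\end{claim}
\begin{proof}
If $\nu(x)=0$ then $L(x)\le\eps$, and if $\nu(x)=1$ then $L(x)\ge1-\eps-h$. So the
first two cases never give a wrong answer. If $\nu$ is constant on $x+J_X$, neither
does the third.

Suppose that $\nu$ takes both values on $x+J_X$. The function $H$ is constant on
this orbit. A point with $\nu=0$ shows that $H\le\eps$, and a point with $\nu=1$
shows that $H\ge(1-\eps)-(1-h)=h-\eps$. Hence $\nu(x)=1$ implies
$$L(x)\ge1-2\eps=\eps+\gamma,$$
while $\nu(x)=0$ implies
$$L(x)\le2\eps-h=1-\eps-h-\gamma.$$
In either event the third case is not reached.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
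Fix a state $\omega_C$ in every $X$-class $C$. Let
$\rho=\min\{1,\,8/(\delta\gamma^2\sqrt n)\}$. The shared coins select a set
$\Omega\subseteq Q$, including each state independently with probability $\rho$. If
$|\Omega|>2\rho n/\delta$, use a one-state DCA; by Markov's inequality this has
probability at most $\delta/2$. Otherwise put
$$B_X=R_X\cap\bigcap_{\omega\in\Omega}B^\omega_X.$$
The DCA has state set $M/B$, maps each letter to its image, and combines by
multiplication. Since $B^*_X=R^*_X\cap\bigcap_{\omega\in\Omega}(B^\omega)^*_X$,
Claims \ref{cl:onestate} and \ref{cl:few} bound its number of states by
$$\kappa(\nu)\cdot2^{O(\sqrt n\log^2n)}\cdot n^{|\Omega|}
=\kappa(\nu)\cdot2^{O(\sqrt n\log^2n)}.$$

Suppose the input represents $x\in X$. Under every bracketing the final state is
the image of $x$. It determines $X$, the bit $\tilde\nu(x)$, and $F_C(x)$ for every
$X$-class with $\omega_C\in\Omega$. The output function applies the rule of Claim
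\ref{cl:decode} to
$$\hat L=\frac1\rho\sum_{C\text{ light},\ \omega_C\in\Omega}\lambda_CF_C(x).$$
Over the choice of $\Omega$, this has mean $L(x)$, and it is exact if $\rho=1$.
Otherwise, since distinct $X$-classes are disjoint, its variance is at most
$$\frac1\rho\sum_{C\text{ light}}\lambda_C^2\le\frac1{\rho\sqrt n}
=\frac{\delta\gamma^2}8.$$
By Chebyshev's inequality, $|\hat L-L(x)|\ge\gamma/2$ with probability at most
$\delta/2$. The total error is at most $\delta$.
\end{proof}

The factor $\kappa(\nu)$ is automatically small when the alphabet has polynomial
size and $\nu$ depends only on which letters occur and on their counts modulo a
fixed number. The functions $\nu_N$ are of this kind, with modulus $2$.

\begin{prop}
In the setting of Theorem \ref{thm:upper}, suppose that for some $d\ge1$ we have
$\nu(w\sigma^{d+1})=\nu(w\sigma)$ for all words $w$ and letters $\sigma$. Then
$\kappa(\nu)\le(|\Sigma|+1)^{O(\log n)}$.
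\end{prop}
\begin{proof}
For $T\subseteq\Sigma$ let $e_T=\prod_{\sigma\in T}\sigma^d\in M$. Each $\sigma^d$ is
idempotent, and a word whose set of letters is $T$ lies in the component of $e_T$.
Take $T$ minimal for a given value of $e_T$. For each $\sigma\in T$ there is
$z_\sigma$ with $\nu(e_{T\setminus\{\sigma\}}z_\sigma)\ne\nu(e_Tz_\sigma)$. For
$A\subseteq T$, the bit $\nu(e_Ae_{T\setminus\{\sigma\}}z_\sigma)$ therefore tells
whether $\sigma\in A$. Applying \eqref{eq:index} to the PFA state after a word for
$e_A$ gives $|T|=O(\log n)$. So every component contains some $e_T$ with
$|T|=O(\log n)$.
\end{proof}

\section{Extensions}\label{sec:ext}
Three questions are left open by these results.

First, can the factor $\kappa(\nu)$ be removed from Theorem \ref{thm:upper}? Our
DCA always knows the component of its input, and there may be exponentially many
components. For unrestricted symmetric functions and $0<\eps<1/3$, the worst case
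is only shown here to lie between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. At
$\eps=1/3$ exactly, the same gap remains even for functions with few components.

Second, an explicit array satisfying Claim \ref{cl:generic} would make Theorem
\ref{thm:lower} constructive, given explicit hash functions in Claim \ref{cl:pfa}.
Such arrays are close in spirit to the rigid tensors studied by Pudl\'ak, R\"odl
and Sgall \cite{PRS}, so finding one may be difficult.

Finally, our automata compute symmetric functions, but their acceptance
probabilities on inconsistent words can depend on which side comes first. It would
be interesting to know the worst case for shared-coin DCAs when the acceptance
probability itself must be invariant under permutations of the input.

\end{document}
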